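# Blind Information Sharing in Greedy Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the model of Grimsman, Hespanha and Marden, cliques of agents maximize a monotone submodular function, and each clique forwards a fixed number of its own decisions along a communication graph. They state that it is optimal to forward the decisions of highest marginal contribution. We determine how far this rule can be improved when randomization is allowed and efficiency is measured in expectation. For greedy agents, forwarding uniformly random decisions is exactly optimal on every graph, even among strategies that know the whole instance. On explicit graphs with $n$ agents this blind rule has efficiency $\Theta(n^{-1/3})$, while every deterministic strategy, greedy or not, has efficiency $O(n^{-2/3})$. For greedy agents, this gain over the marginal contribution rule is the largest possible up to a constant factor.**

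## I. Introduction

Teams that place sensors, assign tasks or plan paths often face objectives with diminishing returns. If the members of such a team decide one at a time, each maximizing its marginal contribution, they obtain at least half of the optimal value [7]. This guarantee assumes that everyone hears all earlier decisions. The loss when only some are heard is studied in [8], [9].

Grimsman, Hespanha and Marden [10] asked whether a careful choice of messages can recover part of that loss. Their agents form cliques, and each clique may report a few of its decisions to later cliques. They observe that naming the reporting agents in advance gives no gain, and conclude that a useful strategy has to consult the objective. Their final theorem, stated without proof, says that reporting the highest marginal contributions is optimal on every communication graph. Randomized strategies are not discussed there. Allowing them raises two questions.

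– *Which decisions should be shared?* Theorem 1 shows that greedy agents should share a uniformly random subset of their decisions. This rule never evaluates the objective, yet no information strategy has a better worst-case guarantee on any graph.

– *How much is gained?* Theorem 2 considers cliques that act in parallel stages. It gives the exact efficiency of blind sharing and of the best deterministic strategy, and these can differ by a factor of order $n^{1/3}$. Theorem 3 shows that, for greedy agents, no graph allows a gain of larger order over the rule of [10].

The closest earlier work is [10]. Other work treats the passing of unchosen actions [11], parallel rounds of single agents [14], random assignment of agents to rounds under stronger assumptions on the objective [1], and linear programs for worst-case instances [3]. See [4] for a recent survey. To our knowledge, none of these identifies the best decisions to forward.

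Several of our tools are borrowed. Pairing each greedy action with an equally attractive private action comes from [9]. Averaging an objective over a symmetry group is in the spirit of [15], and capping it by convolution is classical [12]. Hiding a valuable action among decoys is common in communication lower bounds [2], [6].

## II. Model

### A. Submodularity and cliques of agents

Let $S$ be a finite set. We call $f:2^S\to\mathbb R_{\ge0}$ *submodular* if it is normalized, monotone and submodular. Write $\Delta_f(A|B)=f(A\cup B)-f(B)$, dropping the subscript when it is clear. Agent $i\in\{1,\dots,n\}$ chooses $x_i$ from a nonempty action set $X_i\subseteq 2^S$. For a set $B$ of agents, let $x_B=\bigcup_{i\in B}x_i$. The value of the outcome is $f(x)=f(\bigcup_i x_i)$, and $x^{\rm opt}$ denotes an outcome of maximum value.

The agents act in order and are partitioned into consecutive cliques $C_1,\dots,C_m$. Let $P_i$ be the set of agents that precede $i$ in its own clique. As in [10, Section IV], a *graph* $H$ specifies the cliques and, for each $k$:

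- a set $\mathcal N_k\subseteq\{1,\dots,k-1\}$ of cliques that $C_k$ hears;
- a quota $w_k$ with $1\le w_k<|C_k|$.

Put $p_k=w_k/|C_k|$. After deciding, clique $k$ picks $J_k\subset C_k$ with $|J_k|=w_k$ and sends the message $(i,x_i)_{i\in J_k}$. Define

$$z_k=x_{J_k},\qquad Z_k=\bigcup_{l\in\mathcal N_k}z_l,\qquad y_k=\Delta(x_{C_k}|Z_k).\tag{1}$$

### B. Strategy rules

The *view* of agent $i\in C_k$ consists of the decisions of $P_i$ and the messages from $\mathcal N_k$. A deterministic *selection strategy* $\pi$ determines $x_i$ from $f$, $X_i$ and the view. A deterministic *information strategy* $I$ determines $J_k$ from $f$, the action sets and decisions in $C_k$, and the messages received. A randomized strategy is a distribution over deterministic ones, so shared randomness is allowed.

### C. Examples

We write $\pi^M$ for any deterministic *greedy* selection strategy, meaning one in which $i\in C_k$ maximizes $\Delta(\,\cdot\,|Z_k\cup x_{P_i})$ over $X_i$. Our results hold for every such strategy, whatever its rule for ties. We compare two information strategies.

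- The rule $I^M$ of [10] picks the $w_k$ agents with the largest values of $\Delta(x_i|Z_k\cup x_{P_i})$.
- The *blind* rule $I^U$ picks each $J_k$ uniformly at random, independently across cliques.

### D. Efficiency

The efficiency of a strategy is

$$\gamma(H,\{I,\pi\})=\inf_{f,X}\frac{\mathbb E f(x)}{f(x^{\rm opt})},\tag{2}$$

where the infimum is over instances with positive optimum. Thus the instance may depend on the strategy, but not on its random choices.

We use two standard facts. The first is the usual greedy estimate [7], [9], and the second includes a sampling bound of the kind used in [5].

**Lemma 1:** (a) Every run with greedy selection satisfies $f(x^{\rm opt})\le f(x)+\sum_k y_k$.

(b) For fixed sets $A$ and $(x_i)_{i\in C_k}$, a uniformly random $J_k$ satisfies $\mathbb E\,\Delta(x_{J_k}|A)\ge p_k\Delta(x_{C_k}|A)$. Under $I^M$ we have $\Delta(z_k|Z_k)\ge p_ky_k$.

*Proof:* We have $f(x^{\rm opt})\le f(x)+\sum_i\Delta(x_i^{\rm opt}|x)$. For $i\in C_k$, submodularity and greediness bound the $i$th term by $\Delta(x_i|Z_k\cup x_{P_i})$. These bounds sum to $y_k$ over $C_k$, which proves (a).

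For (b), submodularity gives $\Delta(x_{J_k}|A)\ge\sum_{i\in J_k}\Delta(x_i|A\cup x_{P_i})$. The same sum over all of $C_k$ equals $\Delta(x_{C_k}|A)$. A random choice of $w_k$ terms captures a fraction $p_k$ of it in expectation, and the largest $w_k$ terms capture at least that fraction. ∎

## III. Optimal Information Strategy

A *history* is a sequence $J=(J_1,\dots,J_m)$ of admissible choices. Let $\mathcal A_k=\mathcal N_k\cup\bigcup_{l\in\mathcal N_k}\mathcal A_l$ be the set of ancestors of clique $k$.

A *plan* consists of a submodular $f$ and sets $x_i(J)$ such that, for $i\in C_k$, the set $x_i(J)$ depends only on the restriction $J|_{\mathcal A_k}$. A plan has no action sets and need not be greedy. It determines $z_k$, $Z_k$ and $y_k$ through (1). Let $\Lambda(H)$ be the least constant such that every plan satisfies

$$\sum_k\mathbb E\,y_k(J)\le\Lambda(H)\,\mathbb E f(x(J))\tag{3}$$

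for a uniformly random history $J$. Since $y_k\le f(x)$, we have $\Lambda(H)\le m$.

**Theorem 1:** For every graph $H$ and every deterministic or randomized information strategy $I$,

$$\gamma(H,\{I,\pi^M\})\le\frac1{1+\Lambda(H)},\tag{4}$$

with equality when $I=I^U$. The inequality holds even if $I$ may use the whole instance and all earlier decisions.

We discuss the theorem before proving it. A bad instance for blind sharing may be easy for a strategy that inspects the decisions. The proof converts it into one instance on which *every* history is as bad as the average history was before. The main difficulty is that decisions react to messages. Each agent needs an action for every history, and the greedy rule must be made to choose the intended one.

The constant $\Lambda(H)$ is the value of a finite linear program, whose variables are the values of $f$ on unions of the sets $x_i(J)$. That program is very large, but running $I^U$ does not require solving it. There are also simple explicit bounds.

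**Proposition 1:** Let $\nu_k$ be the number of cliques after $C_k$ that do not hear $C_k$. Then

$$\sum_k\prod_{l\in\mathcal N_k}(1-p_l)\ \le\ \Lambda(H)\ \le\ \max_k\Big(\frac1{p_k}+\nu_k\Big).\tag{5}$$

Under blind sharing, therefore, the losses from short messages and from missing links at worst add. Section IV gives graphs on which they multiply for every deterministic strategy.

### A. Proof for Theorem 1

*1) Upper Bound:* Take any plan of positive expected value, scale it so that $\mathbb E f(x(J))=1$, and put $\bar y_k=\mathbb E\,y_k(J)$. We construct an instance with optimum at least $1+\sum_k\bar y_k$ on which greedy agents obtain barely more than $1$ under every history.

*Step 1: Symmetrization.* Let $\mathcal D$ consist of all pairs $(i,L)$, where $i\in C_k$ for some $k$ and $L$ is the restriction of a history to $\mathcal A_k$. Define

$$e_i(J)=(i,J|_{\mathcal A_k}),\qquad e_B(J)=\{e_i(J):i\in B\},\qquad \hat Z_k(J)=\bigcup_{l\in\mathcal N_k}e_{J_l}(J).$$

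Let $\sigma$ be a uniformly random permutation of the agents that maps each clique to itself. It acts on histories and their restrictions by $(\sigma L)_l=\sigma(L_l)$. For $A\subseteq\mathcal D$, set

$$g(A)=\mathbb E_\sigma\, f\Big(\bigcup_{(i,L)\in A}x_{\sigma(i)}(\sigma L)\Big).$$

This is an average of submodular functions, so it is submodular. For every history $J$ and every $B\subseteq C_k$,

$$g\big(\hat Z_k(J)\cup e_B(J)\big)=\mathbb E_\sigma\, f\big(Z_k(\sigma J)\cup x_{\sigma(B)}(\sigma J)\big)\le1.\tag{6}$$

The inequality holds because $\sigma J$ is a uniform history. The quantity inside the expectation depends only on $\sigma(B)$ and on $(\sigma J)|_{\mathcal A_k}$. The latter is uniform and independent of $\sigma(B)$, since $k\notin\mathcal A_k$. Hence the value in (6) does not depend on $J$. It follows that

$$\delta_i:=\Delta_g\big(e_i(J)\,\big|\,\hat Z_k(J)\cup e_{P_i}(J)\big)$$

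does not depend on $J$. Comparing $B=C_k$ with $B=\emptyset$ in (6) gives

$$\sum_{i\in C_k}\delta_i=\bar y_k,\qquad g(\hat Z_k(J))+\bar y_k\le1.\tag{7}$$

*Step 2: Capping.* An element $(i,L)$ meant for another history might contribute more than $\delta_i$. To prevent this, add a new element $u$, and let $c$ be the additive function with $c(i,L)=\delta_i$ and $c(u)=1$. For $A\subseteq\mathcal D\cup\{u\}$, define

$$\hat g(A)=\min\{1,\ g(A\cap\mathcal D)+|A\cap\{u\}|\},\qquad h(A)=\min_{B\subseteq A}\big[\hat g(B)+c(A\setminus B)\big].$$

The function $\hat g$ is submodular. We have $h(\emptyset)=0$, $h\le1$ and $h(e)\le c(e)$ for each element $e$. Moreover, for $e\notin A$,

$$\Delta_h(e|A)\ge\min\{c(e),\ \Delta_{\hat g}(e|A)\}.\tag{8}$$

To see this, let $B$ attain $h(A\cup\{e\})$. If $e\notin B$, then $h(A\cup\{e\})\ge h(A)+c(e)$. If $e\in B$, then $\hat g(B)\ge\hat g(B\setminus\{e\})+\Delta_{\hat g}(e|A)$, and so $h(A\cup\{e\})\ge h(A)+\Delta_{\hat g}(e|A)$.

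In particular, $h$ is monotone. If $B$ and $B'$ attain $h(A)$ and $h(A')$, then using $B\cup B'$ for $A\cup A'$ and $B\cap B'$ for $A\cap A'$ shows that $h$ is submodular.

The functions $\hat g$ and $g$ agree on the sets in (6). Therefore (7) and (8) give, for every $J$,

$$\Delta_h\big(e_i(J)\,\big|\,\hat Z_k(J)\cup e_{P_i}(J)\big)=\delta_i,\qquad \Delta_h(u|\hat Z_m(J))\ge\bar y_m,\qquad h(u)=1.\tag{9}$$

No element $(i,L)$ ever contributes more than $\delta_i$ to $h$.

*Step 3: Removing ties.* Let $i\in C_k$ and $j\in C_l$, with $l\in\mathcal N_k$. Say that $(i,L)$ and $(j,L')$ *conflict* if $j\notin L_l$ or $L'\ne L|_{\mathcal A_l}$. No other pairs conflict. Put $M=|\mathcal D|+1$, and for $A\subseteq\mathcal D\cup\{u\}$ let

$$\xi(A)=M|A|-\#\{\text{conflicting pairs in }A\}.$$

The marginals of $\xi$ are positive and nonincreasing, so $\xi$ is submodular.

The element $e_i(J)$ conflicts with nothing in $\hat Z_k(J)\cup e_{P_i}(J)$. Conversely, suppose $(i,L)$ conflicts with nothing in $\hat Z_k(J)$. For each $l\in\mathcal N_k$ we get $J_l\subseteq L_l$, and hence $J_l=L_l$. Since $J_l\ne\emptyset$, we also get $L|_{\mathcal A_l}=J|_{\mathcal A_l}$. Thus $(i,L)=e_i(J)$.

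*Step 4: The instance.* Add a private element $v_i$ of weight $\delta_i$ for each $i\notin C_m$, and a private element $v_*$ of weight $\bar y_m$. Fix $\varepsilon>0$. The objective is $h+\varepsilon\xi$ evaluated on the non-private elements of a set, plus the total weight of its private elements. All actions are singletons:

- Agent $i\notin C_m$ may choose $v_i$ or any $(i,L)$.
- The first agent of $C_m$ may choose $u$ or $v_*$.
- The other agents of $C_m$ must choose $u$. There is at least one such agent.

Consider any run with greedy selection, and let $J$ be its history. By induction, each $i\notin C_m$ chooses $e_i(J)$. Indeed, Steps 2 and 3 show that this element contributes $\delta_i+\varepsilon M$, while every other option contributes at most $\delta_i+\varepsilon(M-1)$. By (9), the first agent of $C_m$ strictly prefers $u$. The outcome therefore has value at most $1+\varepsilon Mn$.

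Choosing all private elements together with $u$ is feasible. By (7) and (9), it has value at least $1+\sum_k\bar y_k$. Letting $\varepsilon\to0$ and taking the supremum over plans proves (4). The argument holds for every history, regardless of how that history was chosen.

*2) Lower Bound:* Fix an instance. By induction on $k$, the decisions made by $\pi^M$ in $C_k$ depend only on $J|_{\mathcal A_k}$, so they form a plan. Under $I^U$ the history is uniform. Lemma 1(a) and (3) now give $f(x^{\rm opt})\le(1+\Lambda(H))\,\mathbb E f(x)$. ∎

### B. Proof for Proposition 1

For the left inequality, take $S=C_1\times\dots\times C_m$ and $f(A)=|A|/|S|$. For $i\in C_k$, let

$$x_i(J)=\{s\in S:\ s_k=i,\ \text{and } s_l\notin J_l\text{ for all }l\in\mathcal N_k\}.$$

Every $s\in z_l$ has $s_l\in J_l$, so $x_{C_k}$ is disjoint from $Z_k$. Hence $y_k=\prod_{l\in\mathcal N_k}(1-p_l)$, while $f(x)\le1$.

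For the right inequality, take any plan. Put $Z'_k=z_1\cup\dots\cup z_{k-1}$ and $b_k=\Delta(z_k|Z'_k)$. Adding the unheard messages to $Z_k$ in increasing order gives

$$y_k\le\Delta(x_{C_k}|Z'_k)+\Delta(Z'_k|Z_k)\le\Delta(x_{C_k}|Z'_k)+\sum_{l<k,\ l\notin\mathcal N_k}b_l.$$

Conditioning on $J_1,\dots,J_{k-1}$ and applying Lemma 1(b) gives $\mathbb E\,\Delta(x_{C_k}|Z'_k)\le\mathbb E\,b_k/p_k$. Thus $\sum_k\mathbb E\,y_k\le\sum_k(1/p_k+\nu_k)\,\mathbb E\,b_k$. Finally, $\sum_kb_k\le f(x)$. ∎

## IV. The Benefit of Randomization

A *staged graph* has stages $t=0,\dots,T-1$, each containing $a$ cliques of size $\omega$ and quota $w$. A clique hears exactly the cliques of earlier stages. Put $p=w/\omega$ and

$$\Phi(\theta)=1+a\sum_{t=0}^{T-1}\theta^t.$$

**Theorem 2:** Let $H$ be a staged graph.

(a) Blind sharing has efficiency $\gamma(H,\{I^U,\pi^M\})=1/\Phi((1-p)^a)$.

(b) Every deterministic $\{I,\pi\}$, greedy or not, satisfies $\gamma(H,\{I,\pi\})\le1/\Phi(1-p)$. Equality holds for $\{I^M,\pi^M\}$.

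(c) Every randomized $\{I,\pi\}$, greedy or not, satisfies $\gamma(H,\{I,\pi\})\le1/\Phi((1-p)^a)+O(\omega^{-1/2})$, where the implied constant is absolute.

**Theorem 3:** Let $H$ be any graph with $n$ agents, and put $\gamma^M=\gamma(H,\{I^M,\pi^M\})$. Every information strategy $I$ satisfies

$$\gamma(H,\{I,\pi^M\})\le\min\Big\{\sqrt{\gamma^M},\ (4n)^{1/3}\gamma^M\Big\}.\tag{10}$$

The proofs follow a few observations. The weakness of $I^M$ is that parallel cliques which find the same items can all report the same ones. Random reports spread over those items. Part (b) shows that no deterministic convention improves the guarantee, even though all cliques know $f$.

A gap already appears with eight agents. For $a=T=\omega=2$ and $w=1$, the efficiencies in (a) and (b) are $2/7$ and $1/4$. In general, as $T\to\infty$, the reciprocal of the best deterministic efficiency tends to $1+a/p$. For blind sharing it is at most $a+1/p$, by (5).

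Now take $a=T=\omega$ and $w=1$, so that $n=\omega^3$. Since $(1-1/\omega)^\omega\le1/e$, every deterministic $\{I,\pi\}$ satisfies

$$\gamma(H,\{I,\pi\})\le\frac{1.59}{n^{2/3}},\qquad\text{whereas}\qquad\gamma(H,\{I^U,\pi^M\})\ge\frac1{1+1.59\,n^{1/3}}.$$

Both bounds in (10) are therefore tight up to constant factors. On staged graphs, the optimality of $\{I^M,\pi^M\}$ asserted in [10, Theorem 3] holds among deterministic strategies, but can fail by a polynomial factor among randomized ones.

Finally, part (c) shows that for fixed $a$ and $T$, the pair $\{I^U,\pi^M\}$ is asymptotically optimal among all strategies as the cliques grow.

### A. Proof for Theorem 2

The upper bound in (a) follows from Theorem 1 and the left side of (5).

For the other two upper bounds, we take $S=\mathbb F_q^K$ and $f(A)=\dim\operatorname{span}A$, with $q$ a large prime. A list of vectors is used as an action by taking its set of entries. Call a list *free over* a subspace $Q$ if its entries are linearly independent modulo $Q$. In a space of dimension at least $\dim Q+r$, a uniformly random list of length $r$ fails to be free over $Q$ with probability at most

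$$q^{-1}+q^{-2}+\dots=\frac1{q-1}=:\eta.\tag{11}$$

*1) Upper Bound for Deterministic Strategies:* Fix $\{I,\pi\}$. Put $D=\omega^T$, $D_t=D(1-p)^t$ and $r_t=D_t/\omega$. These are integers for $t<T$, and

$$\sum_{s<t}wr_s=D-D_t.\tag{12}$$

By Ramsey's theorem [13], there is an $R$ such that every $a$-coloring of the $w$-subsets of $[R]=\{1,\dots,R\}$ admits an $\omega$-subset whose $w$-subsets all have the same color. Take $K=2D+mD\binom R\omega$. We will force all decisions into one $D$-dimensional subspace.

*Almost any action can be forced.* Fix an agent, a view and a length $r\le D$. Call a list $b\in S^r$ *acceptable* if, for every subspace $Q$ of dimension at most $K-D$, there is a list $b'\in S^r$ free over $Q$ such that the agent selects $b$ from $\{b,b'\}$.

For each unacceptable $b$, fix a subspace $Q(b)$ for which this fails. Two unacceptable lists $b,b'$ cannot have both $b'$ free over $Q(b)$ and $b$ free over $Q(b')$, because the agent must select one of them. Let $\mu$ be the fraction of unacceptable lists. Drawing $b,b'$ independently and applying (11) gives

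$$\mu^2\le2\eta.\tag{13}$$

*A pool of actions.* Let $\varphi:\mathbb F_q^D\to S$ be a uniformly random linear map, with image $V$. For each stage $t$, draw lists $b_{t,1},\dots,b_{t,R}$ of length $r_t$. Draw one more list $b_*$ of length $D_{T-1}$. All entries are images under $\varphi$ of independent uniform vectors.

A *transcript* before stage $t$ specifies a $w$-subset $B_s\subset[R]$ for each $s<t$, and a set $J_l$ for each clique in those stages. It represents the messages in which every clique of stage $s$ reports the lists $(b_{s,c})_{c\in B_s}$, in increasing order, as the decisions of its agents $J_l$.

We require $\dim V=D$, together with the following conditions for every stage $t$ and every transcript before it.

- For the $j$th agent of any clique in stage $t$ and any $c_1<\dots<c_j$, the list $b_{t,c_j}$ is acceptable when the agent's predecessors have chosen $b_{t,c_1},\dots,b_{t,c_{j-1}}$.
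- If $t=T-1$, the list $b_*$ is acceptable for the first agent of $C_m$.

By (12), each acceptability condition involves at most $D$ of the drawn vectors. Their preimages are linearly independent with probability at least $1-\eta$. Given this, the vectors themselves are independent and uniform in $S$, so the tested list is uniform and independent of the view. By (13), each condition fails with probability at most $\eta+\sqrt{2\eta}$. Also, $\dim V<D$ has probability at most $\eta$.

The number of conditions does not depend on $q$. For large $q$ we can therefore fix a pool that meets them all.

*Making the reports coincide.* We assign action sets stage by stage, keeping the messages in the form of a transcript.

Consider a clique $C$ of stage $t$ and a set $\Gamma=\{c_1<\dots<c_\omega\}\subseteq[R]$. Prepare the action set $\{b_{t,c_j},b'_j\}$ for the $j$th agent of $C$. By acceptability, we can choose $b'_j$ so that the agent selects $b_{t,c_j}$, and so that $b'_j$ is free over the span of $V$ and all alternatives prepared earlier. That span has dimension at most $D+mD\binom R\omega=K-D$, as required. Given these action sets, $C$ reports the lists indexed by some $w$-subset $B(C,\Gamma)\subset\Gamma$.

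We claim that some $w$-subset $B_t$ lies in the range of $B(C,\cdot)$ for all $a$ cliques of the stage. Otherwise, color each $w$-subset by a clique whose range omits it. Some $\Gamma$ then has all its $w$-subsets colored by the same clique $C$. This is impossible, since $B(C,\Gamma)$ is one of them.

Give each clique the action sets of a $\Gamma$ that produces $B_t$. Cliques of one stage do not hear each other, so these choices are compatible, and they extend the transcript.

We make an exception for $C_m$. Its first agent receives $\{b_*,b'_*\}$, where $b'_*$ is chosen as above and is rejected. Its other agents receive the single action $V$.

All decisions lie in $V$, so $f(x)\le D$. The rejected alternatives are jointly free over $V$, and a clique of stage $t$ holds $D_t$ of their vectors. Hence

$$f(x^{\rm opt})\ge D+a\sum_tD_t=D\,\Phi(1-p).$$

This proves the inequality in (b).

*2) Upper Bound for Randomized Strategies:* Put $d=\lceil\sqrt\omega\rceil$, $\kappa=\omega+2d$ and $K=(n+1)\kappa^m$. Let $V=(\mathbb F_q^\kappa)^{\otimes m}$. For a clique $k$ in stage $t$ and a vector $u\in\mathbb F_q^\kappa$, let $B_k(u)$ list the tensor products that have

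- $u$ in position $k$;
- one of the first $\kappa-w$ standard basis vectors in each position $l\in\mathcal N_k$;
- any standard basis vector in each remaining position.

This list has length $\rho_k=\kappa^{m-1}(1-w/\kappa)^{at}$.

Draw a uniformly random linear map $\varphi:V\to S$. Agent $n$ has the single action $\varphi(V)$. Every other agent $i\in C_k$ has $d$ *decoys* $\varphi(B_k(u))$, with independent uniform *seeds* $u$, and one independent uniform *private* list in $S^{\rho_k}$. Let $P$ be the total length of the private lists. By (11), $f(x^{\rm opt})\ge\kappa^m+P$ with probability at least $1-\eta$.

Fix a deterministic strategy and an agent $i\in C_k$ with $i\ne n$. We claim that $i$ selects a non-decoy with probability at most $1/(d+1)+o(1)$ as $q\to\infty$, uniformly over strategies.

For a view $s$ and a tuple $W$ of $d$ lists of length $\rho_k$, let $\psi(s,W)$ be the probability, over the private list, that the agent selects an action outside $W$. Let $\bar\psi(s)$ be its average over uniform $W$. Symmetry among the $d+1$ lists gives $\bar\psi(s)\le1/(d+1)$. Put $\tilde\psi=\psi-\bar\psi$, so that $|\tilde\psi|\le1$.

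A *record* $\tau$ specifies the index of the option chosen by each earlier agent, taking the least index if options coincide, and the set $J_l$ of each earlier clique. The number of records does not depend on $q$. Let $\Theta$ consist of $\varphi$ and the seeds and private lists of all earlier agents. Then $\Theta$ determines the actual record. It also determines the view $s_\tau$ that any fixed record $\tau$ would give to agent $i$.

Let $W$ be the agent's decoys, and let $W'$ be $d$ more decoys drawn with fresh seeds. The probability in the claim is at most

$$\frac1{d+1}+\sum_\tau\mathbb E\,\Big|\mathbb E\big[\tilde\psi(s_\tau,W)\,\big|\,\Theta\big]\Big|\ \le\ \frac1{d+1}+\sum_\tau\Big(\mathbb E\big[\tilde\psi(s_\tau,W)\,\tilde\psi(s_\tau,W')\big]\Big)^{1/2}.\tag{14}$$

The second bound is Cauchy–Schwarz, since $W$ and $W'$ are independent and identically distributed given $\Theta$.

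Fix $\tau$, without conditioning on its occurrence. For $l\in\mathcal N_k\cup\{k\}$, let $U_l$ be the span of the seeds of those decoys of clique $l$ that appear in $s_\tau$. There are at most $w$ such seeds for $l\in\mathcal N_k$, and fewer than $\omega$ for $l=k$. By (11), both of the following hold with probability at least $1-m\eta$:

- For each $l\in\mathcal N_k$, the first $\kappa-w$ basis vectors are free over $U_l$.
- The $2d$ seeds of $W$ and $W'$ are free over $U_k$.

Condition on seeds with these properties. Apply the quotient map by $U_l$ in each position $l\in\mathcal N_k\cup\{k\}$. This annihilates the tensors underlying the decoys in $s_\tau$, and sends the $2d\rho_k$ tensors underlying $W,W'$ to linearly independent tensors. The latter tensors are thus free over the span of the former.

Since $\varphi$ is uniform, $W$ and $W'$ are then uniform and independent of each other and of $s_\tau$. The product in (14) has conditional mean zero. Each summand is therefore at most $\sqrt{m\eta}$, which proves the claim.

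All decoys lie in $\varphi(V)$, so $\mathbb E f(x)\le\kappa^m+P/(d+1)+o(1)$. By averaging, this also holds for randomized strategies. Hence some instance with optimum at least $\kappa^m+P$ has expected value at most $1/(1-\eta)$ times this bound. Letting $q\to\infty$ gives

$$\gamma(H,\{I,\pi\})\le\frac1{1+P/\kappa^m}+\frac1{d+1}.$$

Finally, $P\ge(\omega-1)\sum_k\rho_k$ and $w/\kappa\le p$, so

$$1+P/\kappa^m\ge\frac{\omega-1}{\kappa}\,\Phi((1-p)^a).$$

Since $\kappa/(\omega-1)=1+O(\omega^{-1/2})$, part (c) follows.

*3) Lower Bounds:* Use $\pi^M$ with either $I^M$ or $I^U$. Let $Y_t$ be the average of $\mathbb E\,y_k$ over the cliques of stage $t$. Let $F_t$ be the expected value of the union of all messages sent before stage $t$. Then $F_0=0$ and $F_t+Y_t\le\mathbb E f(x)$. We claim that

$$F_{t+1}-F_t\ge(1-\theta)Y_t,\tag{15}$$

where $\theta=1-p$ for $I^M$ and $\theta=(1-p)^a$ for $I^U$.

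For $I^M$, apply Lemma 1(b) to a clique of the stage with the largest $y_k$.

For $I^U$, condition on the choices of earlier stages. This fixes the received set $Z$ and all decisions of stage $t$. List its cliques as $k_1,\dots,k_a$, and put $G_j=\mathbb E\,\Delta(z_{k_1}\cup\dots\cup z_{k_j}|Z)$, with $G_0=0$. Apply Lemma 1(b) with $A=Z\cup z_{k_1}\cup\dots\cup z_{k_{j-1}}$, which is independent of $J_{k_j}$. Together with monotonicity, this gives

$$G_j-G_{j-1}\ge p\,\mathbb E\,\Delta(x_{C_{k_j}}|A)\ge p\,(y_{k_j}-G_{j-1}).$$

Hence $G_a\ge\sum_jp(1-p)^{a-j}y_{k_j}$. The left side does not depend on the order of the list. Averaging over the $a$ cyclic shifts and removing the conditioning proves (15).

It follows that $Y_t+(1-\theta)\sum_{s<t}Y_s\le\mathbb E f(x)$ for every $t$. Multiply this inequality by $\theta^{T-1-t}$ and sum over $t$. The coefficient of $Y_s$ is

$$\theta^{T-1-s}+(1-\theta)\sum_{t=s+1}^{T-1}\theta^{T-1-t}=1.$$

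Thus $\sum_k\mathbb E\,y_k=a\sum_tY_t\le(\Phi(\theta)-1)\,\mathbb E f(x)$. Lemma 1(a) completes the proofs of (a) and (b). ∎

### B. Proof for Theorem 3

Write $\Lambda=\Lambda(H)$, which is at least $1$ by (5). Run $\{I^M,\pi^M\}$ on any instance with positive optimum. By Lemma 1(a), $f(x)>0$, so we may scale to $f(x)=1$. Put

$$Y=\sum_ky_k,\qquad\beta=\max_k\Big(y_k+\sum_{l<k}p_ly_l\Big).$$

We apply (3) to two plans whose decisions do not depend on the history.

For the first plan, let $k$ attain the maximum. Keep the decisions of $C_k$ and the reported decisions of earlier cliques, and replace all others by $\emptyset$. Under any history, each clique $l\le k$ receives a subset of what it received in the run. By submodularity and Lemma 1(b), clique $l<k$ contributes at least $p_ly_l$ to the left side of (3), and clique $k$ contributes at least $y_k$. The plan has value at most $1$, so $\beta\le\Lambda$.

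For the second plan, let each agent of each clique $C_k$ choose its own element of weight $y_k/|C_k|$. Let the objective be total weight truncated at $\beta$. The elements held or received by a clique have total weight at most $\beta$, so clique $k$ contributes exactly $y_k$. Therefore

$$Y\le\Lambda\beta\le\Lambda^2.$$

Now put $r=Y/\Lambda$, so that $r\le\Lambda$. We have $p_k\ge1/|C_k|$ and $\sum_kp_ky_k\le\beta\le\Lambda$. Hence the cliques with at most $r/2$ agents contribute at most $r\Lambda/2=Y/2$ to $Y$. Since each $y_k\le1$, at least $Y/2$ cliques have more than $r/2$ agents. Thus

$$n\ge Yr/4=r^2\Lambda/4\ge r^3/4.$$

By Lemma 1(a), we conclude that

$$1/\gamma^M\le1+\min\{\Lambda^2,\ (4n)^{1/3}\Lambda\}\le\min\{(1+\Lambda)^2,\ (4n)^{1/3}(1+\Lambda)\}.$$

Theorem 1 now gives (10). ∎

## V. Conclusion

For cliques of greedy agents, uniformly random sharing has the best worst-case expected efficiency on every communication graph. Its advantage over sharing the highest marginal contributions can be of order $n^{1/3}$ and is never of larger order. On staged graphs no deterministic strategy obtains any of this advantage, and arbitrary randomized selection adds at most $O(\omega^{-1/2})$ to the efficiency. We have not determined the best non-greedy selection strategy on general graphs or for small cliques.
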